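# ON THE MINIMAX DEFICIENCY OF SAMPLE QUANTILES

Claude

*Autonomous unpublished manuscript*

We ask how many observations can be saved by replacing a sample quantile with the best possible estimator, when the density is positive at the quantile and satisfies a known Hölder condition of order $\beta\ge1$ near it. We find the asymptotic minimax answer, with its constant, for quadratic loss and for all bounded symmetric monotone losses. The constant does not depend on the loss and is the value of a variational problem in Gaussian white noise. If $\beta>1$, the same constant governs mean square estimation of the distribution function at a point, and no kernel-smoothed quantile with a fixed compactly supported kernel and a nonrandom bandwidth attains it. Nonlinear corrections of the sample quantile come arbitrarily close.

*AMS subject classifications.* Primary 62G30, 62C20; secondary 62G05, 62G20.

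*Key words and phrases.* Kernel smoothing, Bahadur–Kiefer representation, deficiency, second-order minimax risk, Fisher information.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a distribution function $F$. Write $F_n$ for its empirical distribution function and $\alpha_n=n^{1/2}(F_n-F)$. We fix $0<p<1$ and denote the $p$th quantiles of $F$ and $F_n$ by $Q$ and $Q_n$. Given a kernel $K$ and a bandwidth $\tilde h=\tilde h(n)$, put

$$\tilde F_n(x)=\int K(u)F_n(x+u\tilde h)\,du,\qquad \tilde Q_n=\inf\{x:\tilde F_n(x)\ge p\}. \tag{1.1}$$

If $F$ has a smooth positive density $f$ near $Q$, then $n^{1/2}f(Q)(Q-Q_n)$ differs from $\alpha_n(Q)$ by a term of order $n^{-1/4}$ [Bahadur (1966), Kiefer (1967)]. Csörgő and Horváth (1995) found the limits of the corresponding difference for $\tilde Q_n$ and $\tilde F_n$. For a range of bandwidths its order is only $(n\tilde h)^{-1/2}$. Thus $\tilde Q_n$ can inherit the reduction in variance, of relative order $\tilde h$, which smoothing gives to $F_n$.

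That smoothing improves on $Q_n$ and $F_n$ was shown by Reiss (1980, 1981), Azzalini (1981) and Falk (1984, 1985). For bandwidth choice we refer to Sheather and Marron (1990), and for regression quantiles to Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021). These papers compute the improvement made by particular estimators. Sharp bounds valid for all estimators of $F$ were obtained by Golubev and Levit (1996a, b), for integrated quadratic risk and for analytic distributions, where linear smoothing is optimal. We know of no sharp bound for a single quantile, or a single value of $F$, under finite smoothness.

In this paper we obtain such bounds. Over a Hölder class of order $\beta\ge1$, the largest number of observations that an estimator of $Q$ can be guaranteed to save is

$$(\Gamma+o(1))\,\frac{f(Q)^{(2\beta+2)/(2\beta+1)}}{p(1-p)\,L^{2/(2\beta+1)}}\;n^{2\beta/(2\beta+1)}, \tag{1.2}$$

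where $L$ is the Hölder constant. This holds for mean squared error and for covering probabilities alike. If $\beta>1$, then $\Gamma$ depends only on $\beta$. It is the least Fisher information about the height of a jump added to a Hölder signal in white noise. We have no closed form for $\Gamma$, but we bound it on both sides and show that the estimators (1.1) fall short of it. If $\beta=1$, then $\Gamma$ also depends on $p(1-p)L/f^2(Q)$.

Several ideas in the proofs come from earlier work. The relation between Bayes risk and Fisher information is due to Brown (1971). Its use in second-order minimax problems, with a squared cosine prior, is due to Levit (1980) and Bickel (1981); see also Gill and Levit (1995). Rescaling and duality for linear rules follow Donoho and Low (1992) and Donoho (1994). The improvement of linear rules follows Sacks and Strawderman (1982). General losses are handled by the equation of Stein (1972).

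Section 2 contains the minimax theorems, and Section 3 compares them with kernel smoothing. Sections 4 and 5 contain the proofs.

## 2. Asymptotics for the minimax deficiency

Let $\beta\ge1$, let $\nu$ be the largest integer strictly less than $\beta$, and put

$$[f]=\sup_{x\ne y}\frac{|f^{(\nu)}(x)-f^{(\nu)}(y)|}{|x-y|^{\beta-\nu}}.$$

We fix $c>0$, $L>0$ and $B>\max\{c/p,\,c/(1-p),\,1/c\}$. The class $\mathcal F_n$ consists of all $F$ satisfying the following conditions:

C.1. on $[Q-1/B,Q+1/B]$, $F$ has a density $f$ with $f\le B$ and $[f]\le L$;

C.2. $|f(Q)-c|\le1/\log n$;

C.3. $E|X_1-Q|\le B$.

On the loss function we impose the following condition:

C.4. either $\ell(x)=x^2$, or $\ell$ is nonnegative, bounded, even, nondecreasing on $[0,\infty)$ and not constant on $(0,\infty)$.

Covering probabilities correspond to $\ell(x)=I\{|x|>x_0\}$. Put

$$s^2=p(1-p),\qquad \sigma=s/c,\qquad \Lambda(x)=E\ell(\sigma N+x),\qquad \lambda=\Lambda''(0)/2>0,$$

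where $N$ is standard normal. We define the deficiency of $Q_n$ relative to an estimator $T_n$ by

$$d_n(T_n,F)=\frac n{\lambda\sigma^2}\Big\{E\ell\big(n^{1/2}(Q_n-Q)\big)-E\ell\big(n^{1/2}(T_n-Q)\big)\Big\}. \tag{2.1}$$

Since $\lambda$ is the derivative of $E\ell(\sigma N)$ with respect to $\sigma^2$, (2.1) converts the difference of risks into a number of observations [cf. Hodges and Lehmann (1970)]. We also set

$$h=\Big(\frac c{nL^2}\Big)^{1/(2\beta+1)},\qquad D_n=\frac{nch}{s^2},\qquad 
\kappa=\begin{cases}0,&\beta>1,\\ s^2L/c^2,&\beta=1.\end{cases} \tag{2.2}$$

Next we describe the limiting problem. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$, let $\psi(y)=I\{y\le0\}-p$, and let

$$\Theta=\{\theta:\mathbb R\to\mathbb R:\ [\theta]\le1,\ \theta(0)=\dots=\theta^{(\nu)}(0)=0\}.$$

We write $\mathcal K$ for the set of $k\in C_c^\infty(\mathbb R)$ that are orthogonal to all polynomials of degree at most $\nu$. With $W$ a standard white noise, put $Y(k)=\langle k,\theta\rangle+W(k)$. The class $\mathcal G$ consists of all rules

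$$g=G\big(Y(k_1),\dots,Y(k_m)\big),\qquad m\ge1,\quad k_i\in\mathcal K,$$

where $G$ is smooth and bounded, with bounded derivatives. The derivative of $g$ in the direction of a function $e$ is $\partial_eg=\sum_i\langle k_i,e\rangle\,\partial_iG$. We define

$$J(g,\theta)=E\{2\,\partial_{\psi-\kappa\theta'}\,g-g^2\},\qquad 
\Gamma(\beta,\kappa)=\sup_{g\in\mathcal G}\,\inf_{\theta\in\Theta}J(g,\theta). \tag{2.3}$$

The constant $-p$ in $\psi$ has no effect on (2.3). We show in Section 3 that $\Gamma(\beta,\kappa)$ is finite.

Our first result bounds what any estimator can save.

**THEOREM 2.1.** *Let $\beta\ge1$ and assume* C.4. *For every sequence of estimators $T_n$,*

$$\limsup_{n\to\infty}\ \inf_{F\in\mathcal F_n}d_n(T_n,F)/D_n\le\Gamma(\beta,\kappa). \tag{2.4}$$

To approach this bound, we apply a rule $g\in\mathcal G$ to the observations near $Q_n$. Let

$$\hat f=n^{-1/2}\#\{i:|X_i-Q_n|\le n^{-1/2}/2\},\qquad \hat h=\big(\hat f/(nL^2)\big)^{1/(2\beta+1)},$$

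$$\hat Y(k)=(n\hat f\hat h)^{-1/2}\sum_{i\le n}k\big((X_i-Q_n)/\hat h\big),$$

and

$$T_n^g=Q_n+\big(\hat h/(n\hat f)\big)^{1/2}\,G\big(\hat Y(k_1),\dots,\hat Y(k_m)\big). \tag{2.5}$$

**THEOREM 2.2.** *Let $\beta\ge1$ and assume* C.4. *For every $g\in\mathcal G$,*

$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F_n}d_n(T_n^g,F)/D_n\ge\inf_{\theta\in\Theta}J(g,\theta). \tag{2.6}$$

*Consequently, with the supremum taken over all estimators,*

$$\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{F\in\mathcal F_n}d_n(T_n,F)/D_n=\Gamma(\beta,\kappa). \tag{2.7}$$

The estimator (2.5) is translation equivariant, and one choice of $g$ serves all losses. If $\beta>1$, it also serves all values of $c$. The estimator does use $\beta$ and $L$.

There is a parallel result for $F_n$. Let $\mathcal F_n'$ consist of all $F$ with $|F(0)-p|\le1/\log n$ which satisfy C.1 and C.2 with $0$ in place of $Q$. Put

$$d_n'(T_n,F)=\frac{n^2}{s^2}\big\{E(F_n(0)-F(0))^2-E(T_n-F(0))^2\big\}.$$

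**THEOREM 2.3.** *If $\beta\ge1$, then*

$$\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{F\in\mathcal F'_n}d'_n(T_n,F)/D_n=\Gamma(\beta,0). \tag{2.8}$$

Thus for $\beta>1$ the correspondence between empirical and quantile processes extends to their second-order minimax risks. Theorem 3.3 shows that this can fail for $\beta=1$.

## 3. Comparison with kernel smoothing

Let

$$\Gamma_{\rm lin}(\beta)=\inf_\varphi\big\{\|\psi-\varphi\|^2+[\varphi]^2\big\}. \tag{3.1}$$

We show in Section 5 that this is the value of (2.3), with $\kappa=0$, when only linear rules are allowed.

**THEOREM 3.1.** *If $\beta\ge1$, then*

$$0<\Gamma_{\rm lin}(\beta)<\Gamma(\beta,0)\le\pi^{2/(2\beta+1)}\,\Gamma_{\rm lin}(\beta)<\infty. \tag{3.2}$$

The next theorem applies to all the kernels and bandwidths considered by Csörgő and Horváth (1995).

**THEOREM 3.2.** *Let $\beta>1$ and assume* C.4. *Let $K$ be continuous with compact support, $\int K(u)\,du=1$ and $\int uK(u)\,du=0$, and let $\tilde h(n)\to0$ be nonrandom. Then*

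$$\limsup_{n\to\infty}\ \inf_{F\in\mathcal F_n}d_n(\tilde Q_n,F)/D_n\le\Gamma_{\rm lin}(\beta). \tag{3.3}$$

By (2.7), (3.2) and (3.3), the guaranteed saving of every such estimator is less than the optimum by at least a fixed positive multiple of $n^{2\beta/(2\beta+1)}$ observations.

Our last result concerns Lipschitz densities.

**THEOREM 3.3.** *We have $0<\Gamma(1,\kappa)<\infty$ if $0\le\kappa<1/2$, and $\Gamma(1,\kappa)=0$ if $\kappa\ge1/2$.*

For $p=1/2$, the value $\kappa=1/2$ is the first at which C.1 admits the cusp of the double exponential density, for which the sample median is the maximum likelihood estimator.

## 4. Proofs of Theorems 2.1–2.3

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $C$ for constants that may change from line to line. The first lemma compares two risks directly. Because of it, first-order approximations will suffice everywhere else.

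For each $n$, let $\omega$ be a random element and $Z$ a square integrable random variable whose conditional density given $\omega$ is absolutely continuous on $\mathbb R$. Let $\sigma_n\to\sigma$, and define $\mu$ by writing the logarithmic derivative of this density at $Z$ as

$$(\mu-Z)/\sigma_n^2. \tag{4.1}$$

Let $\delta$ be a function of $\omega$, and put $\Delta_n=E\ell(Z+\delta)-E\ell(Z)$.

**LEMMA 4.1.** *Assume* C.4, *$b=b(n)\to0$ and $E\mu^2=O(b)$.*

(i) *Suppose that $\mu^2/b$ is uniformly integrable and*

$$(Z,\ b^{-1/2}\delta,\ b^{-1/2}\mu)\to_{\mathscr D}(\sigma N,\delta_0,\mu_0),$$

*where $E\delta_0^2<\infty$ and $N$ is independent of $(\delta_0,\mu_0)$. Then $\liminf\Delta_n/b\ge\lambda E(\delta_0^2+2\delta_0\mu_0)$. If $b^{-1/2}\delta$ is uniformly bounded, then $\Delta_n/b$ converges to this value.*

(ii) *If $b^{-1/2}|\delta|\to_P\infty$, then $\Delta_n/b\to\infty$.*

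(iii) *Suppose that $\mu=\mu_1+\mu_2$, where $\mu_1$ is a function of $\omega$ with $\|\mu_1\|_4=O(b^{1/2})$, and that $\delta$ is measurable with respect to $\mathcal A\subset\sigma(\omega)$. Then, for $0<\varepsilon<1$,*

$$\Delta_n\ge-\frac\lambda{1-\varepsilon}\|E(\mu_1\mid\mathcal A)\|_2^2-\frac C\varepsilon\|\mu_2\|_2^2-o(b),$$

*where $C$ depends only on $\ell$ and $\sigma$.*

PROOF. Let $\phi_n$ be the density of $\sigma_nN$. For bounded $u$, put $\bar u=\int u\phi_n$ and

$$Su(z)=\frac1{\sigma_n^2\phi_n(z)}\int_z^\infty(u-\bar u)\phi_n=-\frac1{\sigma_n^2\phi_n(z)}\int_{-\infty}^z(u-\bar u)\phi_n .$$

Then $|Su|\le C\min(\sup|u|,\int|u|)$ and $zSu-\sigma_n^2(Su)'=u-\bar u$. By (4.1), integration by parts gives

$$E\{u(Z)\mid\omega\}-\bar u=E\{\mu\,Su(Z)\mid\omega\}. \tag{4.2}$$

Take $u=\ell(\cdot+\delta)-\ell$, and write $H(\delta,z)=Su(z)$ and $\Lambda_n(x)=E\ell(\sigma_nN+x)$. We get

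$$\Delta_n=E\{\Lambda_n(\delta)-\Lambda_n(0)+\mu H(\delta,Z)\}. \tag{4.3}$$

For quadratic loss (4.3) holds with $H=2\delta$, since $E(\mu-Z\mid\omega)=0$.

Let $|\delta|_*=|\delta|$ for quadratic loss and $|\delta|_*=\min(|\delta|,1)$ otherwise. Up to a constant, a bounded loss is a mixture of the losses $I\{|x|>x_0\}$ almost everywhere. Hence

$$\Lambda_n(\delta)-\Lambda_n(0)\ge|\delta|_*^2/C,\qquad |H(\delta,z)|\le C|\delta|_*,\qquad \int H(\delta,z)\phi_n(z)\,dz=\Lambda_n'(\delta), \tag{4.4}$$

the last identity by Fubini's theorem. So the integrand in (4.3) is at least $|\delta|_*^2/C-C\mu^2$, which proves (ii).

If $n\to\infty$, $\delta\to0$ and $z$ tends to a continuity point $z_0$ of $\ell$, then

$$\frac1\delta\int_z^\infty\{\ell(x+\delta)-\ell(x)\}\phi_n(x)\,dx=-\ell(z_0)\phi_n(z_0)-\int_{z_0}^\infty\ell\,\phi_n'+o(1),$$

and $\bar u=O(\delta^2)$. Thus $H(\delta,z)/\delta$ tends to a limit $H_0(z_0)$, and $EH_0(\sigma N)=2\lambda$ by (4.4). Under the conditions of (i), the integrand in (4.3), divided by $b$, therefore converges in distribution to $\lambda\delta_0^2+\delta_0\mu_0H_0(\sigma N)$. Its negative part is uniformly integrable, and so is its absolute value if $b^{-1/2}\delta$ is bounded. This proves (i).

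For (iii), we apply (4.2) to $u=H(\delta,\cdot)$ and obtain

$$|E\{H(\delta,Z)\mid\omega\}-\Lambda_n'(\delta)|\le C|\delta|_*\min\{1,E(|\mu|\mid\omega)\}.$$

The minimum tends to $0$ in $L^4$. With $\bar\mu=E(\mu_1\mid\mathcal A)$, Hölder's inequality and (4.4) now give

$$\Delta_n\ge E\big\{(1-\varepsilon)(\Lambda_n(\delta)-\Lambda_n(0))+\bar\mu\Lambda_n'(\delta)\big\}-C\varepsilon^{-1}\|\mu_2\|_2^2-o(b).$$

The infimum over $\delta$ of the expression in braces is always at least $-C\bar\mu^2$, and it is $-(1+o(1))\lambda\bar\mu^2/(1-\varepsilon)$ as $\bar\mu\to0$ and $n\to\infty$. Since $\|\bar\mu\|_4=O(b^{1/2})$, (iii) follows. □

We call an event *negligible* if its probability decreases faster than every power of $n$, uniformly in $F\in\mathcal F_n$. By C.1 and C.2 there is an interval $I$, centered at $Q$ and of fixed length, on which $f\ge c/2$, $|f'|\le C$ and $F$ is bounded away from $0$ and $1$. Outside a negligible event,

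$$\sup|\alpha_n|\le\log n,\qquad\Big|\int_{I'}w\,d\alpha_n\Big|\le n^{-1/5} \tag{4.5}$$

for $w=1$, for $w=f'/f$, and for all intervals $I'\subset I$ of length at most $n^{-1/2}\log^2n$. The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, apply Bernstein's inequality to the positive and negative parts of $w$ on intervals with endpoints in a grid of mesh $1/n$, and use monotonicity.

By C.3, $P\{|Q_n-Q|>x\}\le2^n(B/x)^{n\min(p,1-p)}$ for $x>B$, so $E(Q_n-Q)^4=O(1)$. Hence negligible events may be ignored in the risk of any estimator that differs from $Q_n$ by at most a power of $n$. From now on $Z=n^{1/2}(Q_n-Q)$. By (4.5) we have Bahadur's representation in the form

$$\|f(Q)Z+\alpha_n(Q)\|_2=O(n^{-1/5})=o(h^{1/2}). \tag{4.6}$$

Let $h\le b\to0$, $A>0$, $j_0=\lceil np\rceil$ and $M=\lceil Ancb\rceil$. In terms of the order statistics $X_{j:n}$, put

$$\omega=(X_{j:n}-Q_n:\ |j-j_0|\le M). \tag{4.7}$$

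Writing $X_{j:n}=F^{-1}(U_{j:n})$, we see that altering $F$ outside $I$ changes $(Q_n,\omega)$ only on a negligible event. When studying functions of $(Q_n,\omega)$ we may therefore assume that $f$ is continuous on $\mathbb R$ and exponential on each side of $I$. Then $f'/f$, $f/F$ and $f/(1-F)$ are uniformly bounded.

**LEMMA 4.2.** *For such $F$, with $\omega$ as in* (4.7) *and $\sigma_n=s/f(Q)$, the variable $\mu$ of* (4.1) *satisfies*

$$\Big\|\mu+\frac1{f(Q)}\int_{x_-}^{x_+}\Big\{\psi(x-Q)-\frac{s^2f'(x)}{f^2(Q)}\Big\}\,d\alpha_n(x)\Big\|_2=o(b^{1/2}) \tag{4.8}$$

*uniformly in $F$, where $x_\pm=F^{-1}((j_0\pm M)/n)=Q\pm Ab(1+o(1))$.*

PROOF. Let $X_\pm=X_{j_0\pm M:n}$. The joint density of the order statistics in (4.7) is proportional to

$$F(X_-)^{j_0-M-1}\,(1-F(X_+))^{n-j_0-M}\prod_{|j-j_0|\le M}f(X_{j:n}).$$

Changing $Z$ with $\omega$ fixed translates all of them. So the logarithmic derivative in (4.1) is

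$$n^{1/2}\Big\{F_n(X_-)\frac fF(X_-)-(1-F_n(X_+))\frac f{1-F}(X_+)+\int_{X_-}^{X_+}\frac{f'}f\,dF_n\Big\}+O(n^{-1/2}).$$

The expression in braces vanishes if $F_n$ is replaced by $F$. Hence the derivative equals

$$\alpha_n(X_-)\frac fF(X_-)+\alpha_n(X_+)\frac f{1-F}(X_+)+\int_{X_-}^{X_+}\frac{f'}f\,d\alpha_n+O(n^{-1/2}).$$

By (4.5) we may replace $X_\pm$ by $x_\pm$, and the three ratios by $f(Q)/p$, $f(Q)/(1-p)$ and $f'/f(Q)$. The error is $O(b+n^{-1/5})=o(b^{1/2})$ in $L^2$, and the result is

$$\frac{f(Q)}{s^2}\Big[\alpha_n(Q)-\int_{x_-}^{x_+}\Big\{\psi(x-Q)-\frac{s^2f'(x)}{f^2(Q)}\Big\}\,d\alpha_n(x)\Big].$$

Now (4.8) follows from (4.6). □

The integral in (4.8) has fourth moment $O(b^2)$, so $\mu^2/b$ is uniformly integrable.

PROOF OF (2.6). Consider any sequence of distributions from $\mathcal F_n$. We take $b=h$, and $A$ so large that every $k_i$ vanishes outside $[-A/2,A/2]$. By (4.5), $\hat f=c+o(1)$ outside a negligible event, while $n^{-1/2}\le\hat f\le n^{1/2}$ always. Hence we may replace $n^{1/2}(T_n^g-Q_n)$ by a function $\delta$ of $\omega$ which agrees with it outside a negligible event and satisfies $|\delta|\le Ch^{1/2}$.

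For $|y|\le2A$, $f(Q+hy)$ is the sum of a polynomial of degree at most $\nu$ and $Lh^\beta\theta_n(y)$, with $\theta_n\in\Theta$. The set $\Theta$ is compact under locally uniform convergence, so we may assume that $\theta_n\to\theta$. For $k\in\mathcal K$ supported in $[-2A,2A]$, put

$$Y_n(k)=(nch)^{-1/2}\sum_{i\le n}k\big((X_i-Q)/h\big).$$

By (2.2), $EY_n(k)=\langle k,\theta_n\rangle$, and $\operatorname{var}Y_n(k)\to\|k\|^2$.

The function $k_i((\cdot-u)/v)$ and its partial derivatives in $(u,v)$ belong to $\mathcal K$. Thus the random function $Y_n(k_i((\cdot-u)/v))$ and its first and mixed partial derivatives have bounded second moments near $(u,v)=(0,1)$. It is therefore stochastically equicontinuous there, and $\hat Y(k_i)-Y_n(k_i)\to_P0$.

Let $V_n$ be the integral in (4.8) divided by $(ch)^{1/2}$. Its variance is bounded, and

$$\operatorname{cov}(Y_n(k_i),V_n)=\langle k_i,\psi\rangle-\frac{s^2L}{c^2}h^{\beta-1}\langle k_i,\theta_n'\rangle+o(1)\to\langle k_i,\psi-\kappa\theta'\rangle .$$

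The covariances of $\alpha_n(Q)$ with $Y_n(k_i)$ and $V_n$ tend to $0$. By the central limit theorem and (4.6), along a subsequence $(Z,(Y_n(k_i))_i,V_n)$ has a Gaussian limit $(\sigma N,(Y(k_i))_i,V)$ in which $N$ is independent of the rest.

Lemma 4.1(i) applies with $\delta_0=c^{-1/2}g$ and $\mu_0=-c^{-1/2}V$. Gaussian integration by parts gives $EgV=E\partial_{\psi-\kappa\theta'}g$. Hence $\Delta_n/h\to-\lambda J(g,\theta)/c$, which means that $d_n(T_n^g,F)/D_n\to J(g,\theta)$. □

For Theorem 2.1 we must embed a least favorable prior for (2.3) in $\mathcal F_n$. The signals in $\Theta$ are unbounded and $\psi$ is not square integrable, so the prior has to be localized first. The next two lemmas do this with almost no increase in smoothness constant or in information.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $r,R\ge1$ put

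$$\chi(y)=\chi_0\big(r^{-1}\log(|y|/R)\big). \tag{4.9}$$

**LEMMA 4.3.** *If $|\zeta^{(j)}(y)|\le C_0(R+|y|)^{\beta-j}$ for $0\le j\le\nu$, then $[\chi\zeta]\le[\zeta]+CC_0/r$, where $C$ depends only on $\beta$ and $\chi_0$.*

PROOF. Put $\alpha=\beta-\nu$. For $j\ge1$ we have $|\chi^{(j)}(y)|\le C_jr^{-1}(R+|y|)^{-j}$. If $|y|\le|x|$, then

$$|\chi(x)-\chi(y)|\le\frac Cr\log\Big(1+\frac{|x-y|}{R+|y|}\Big)\le\frac Cr\Big(\frac{|x-y|}{R+|y|}\Big)^\alpha .$$

So $\chi\zeta^{(\nu)}$ has $\alpha$-Hölder constant at most $[\zeta]+CC_0/r$. Each remaining term in Leibniz's formula for $(\chi\zeta)^{(\nu)}$ has derivative bounded by $CC_0r^{-1}|y|^{\alpha-1}$, and hence $\alpha$-Hölder constant at most $CC_0/r$. □

Let $\gamma_\tau(t)=\tau^{-1}\cos^2(\pi t/(2\tau))$, $|t|\le\tau$. This density has Fisher information $\pi^2/\tau^2$.

**LEMMA 4.4.** *Let $\kappa=0$ or $\beta=1$, and let $\varepsilon_1>0$. There are numbers $\tau>1/\varepsilon_1$ and $0<\eta<\varepsilon_1$, a function $\chi\in C_c^\infty$, a smooth $\varphi$ equal to $\psi$ outside a bounded set, and a random function $\zeta$ with the following properties. On bounded sets, $\zeta$ and $\zeta'$ are bounded by nonrandom constants. For $|t|\le\tau$ and $|v|\le\kappa\tau+1$,*

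$$[\chi\,\zeta(\cdot+v)+t\varphi]\le1+\eta, \tag{4.10}$$

$$\|E\{W(e_t)\mid m_t+W\}\|_2\le\Gamma(\beta,\kappa)^{1/2}+\varepsilon_1. \tag{4.11}$$

*Here $W$ is a white noise independent of $\zeta$, $\kappa'=\kappa/(1+\eta)$, and*

$$m_t=\chi\,\zeta(\cdot+\kappa't),\qquad e_t=\psi(\cdot+\kappa't)-\varphi-\kappa'\chi\,\zeta'(\cdot+\kappa't).$$

PROOF. Write $\Gamma=\Gamma(\beta,\kappa)$. The function $J$ is concave in $g$. It is continuous on the compact set $\Theta$, because $\langle k,\theta'\rangle=-\langle k',\theta\rangle$. By the minimax theorem [Fan (1953)], infimum and supremum may be interchanged for a function that is continuous and convex on a compact convex set and concave in its other argument. Applying this to the probability measures on $\Theta$, we find a random $\theta\in\Theta$, independent of $W$, with $EJ(g,\theta)\le\Gamma$ for all $g$. Taking multiples of $g$, we get

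$$|E\,\partial_{\psi-\kappa\theta'}g|\le\Gamma^{1/2}\|g\|_2,\qquad g\in\mathcal G. \tag{4.12}$$

We choose $\tau$, $r$ and $R$ large, in this order. Let $\varphi=\varphi_1(\cdot/r)$, where $\varphi_1$ is a fixed smooth function equal to $\psi$ outside $(-1,1)$, and let $\chi$ be as in (4.9). For $0\le j\le\nu$ put $P_j(y)=(y/R)^j$. By dilating fixed functions we obtain $q_j\in C_c^\infty(-R,R)$ with

$$\langle q_i,P_j\rangle=I\{i=j\},\qquad \int|q_j|\le C,\qquad \|q_j\|\le CR^{-1/2}.$$

Write $\Pi\vartheta=\sum_j\langle q_j,\vartheta\rangle P_j$. Let $u$ have density $\gamma_\tau$, let $\xi_0,\dots,\xi_\nu$ have density $\gamma_1$, and let $W'$ be a white noise, all independent of each other and of $(\theta,W)$. We define

$$\zeta=(1-\Pi)(\theta+u\varphi)+R^\beta\sum_j\xi_jP_j.$$

For large $R$, $\zeta(\cdot+v)$ satisfies the condition of Lemma 4.3 with $C_0$ independent of $\tau$, $r$ and $R$. Also $[\zeta]\le1+\tau[\varphi]$ and $[\varphi]\le C/r$. So (4.10) holds with $\eta=C\tau/r$.

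Now fix $t$. Put $\bar\chi=\chi(\cdot-\kappa't)$ and $e=\psi-\varphi-\kappa\theta'$, and note that $e$ is bounded. The process $\bar W=\bar\chi W+(1-\bar\chi^2)^{1/2}W'$ is a white noise. Let

$$V=\bar W(\bar\chi e),\qquad Y^*=\bar\chi\zeta+\bar W,\qquad Y^{**}=Y^*-\bar\chi\,\Pi W.$$

Then

$$Y^{**}=\bar\chi(1-\Pi)(\theta+W+u\varphi)+\bar\chi R^\beta\sum_j\xi_jP_j+(1-\bar\chi^2)^{1/2}W'.$$

Let $g=G(Y^{**}(k_1),\dots,Y^{**}(k_m))$, where now the $k_i$ are arbitrary elements of $C_c^\infty$. Given $(u,\xi,W')$, this is a rule from $\mathcal G$ applied to $\theta+W$, because $\bar\chi k-\sum_j\langle\bar\chi k,P_j\rangle q_j\in\mathcal K$. By (4.12), and by integration by parts in $u$, we have

$$|E\,\partial_{\bar\chi(1-\Pi)e}\,g|\le(\Gamma^{1/2}+\pi/\tau)\|g\|_2 .$$

Gaussian integration by parts in $(W,W')$ gives

$$EVg=E\,\partial_{\bar\chi(e-\Pi(\bar\chi^2e))}\,g.$$

The two directions differ by $\bar\chi\sum_ja_jP_j$, where the $a_j$ are bounded functions of $\theta$. By integration by parts in the $\xi_j$, this difference contributes at most $CR^{-\beta}\|g\|_2$. The functions $g$ are dense among the square integrable functions of $Y^{**}$, so

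$$\|E(V\mid Y^{**})\|_2\le\Gamma^{1/2}+\pi/\tau+CR^{-\beta}. \tag{4.13}$$

We obtain $Y^{**}$ from $Y^*$ by replacing $\xi_j$ with $\xi_j-R^{-\beta}W(q_j)$. Conditioning on everything except $\xi$, we see that the laws of $(V,Y^*)$ and $(V,Y^{**})$ are at total variation distance $O(R^{-3/2})$. Let $\bar V$ be $V$ truncated at $\pm R^{3/5}$. Given $\theta$, $V$ is centered normal with variance $O(R)$, so $\|V-\bar V\|_2\to0$ as $R\to\infty$. Moreover,

$$\|E(\bar V\mid Y^*)\|_2^2=\sup_{|g|\le R^{3/5}}E\{2\bar Vg(Y^*)-g^2(Y^*)\},$$

and this changes by $O(R^{6/5-3/2})$ when $Y^*$ is replaced by $Y^{**}$. Hence (4.13) holds for $Y^*$ up to an error that tends to $0$ as $R\to\infty$, uniformly in $t$.

Finally, $\kappa'\zeta'=\kappa'(\theta'+u\varphi')$, since either $\kappa'=0$ or $\nu=0$. Also $\bar\chi=1$ on $[-r,r]$. Therefore

$$e_t(\cdot-\kappa't)-\frac{\bar\chi e}{1+\eta}=\frac\eta{1+\eta}(\psi-\varphi)+\{\varphi-\varphi(\cdot-\kappa't)\}-\kappa'u\varphi' .$$

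The right side has norm at most $C\tau r^{-1/2}$. Translating by $\kappa't$, we obtain (4.11). □

PROOF OF THEOREM 2.1. We use the objects of Lemma 4.4. Put

$$b=(1+\eta)^{2/(2\beta+1)}h,\qquad a=(ncb)^{-1/2},\qquad \kappa_n=s^2a/(cb).$$

Then $ca=Lb^\beta/(1+\eta)$, so $a=O(b)$. If $\beta=1$ then $\kappa_n=\kappa'$, and otherwise $\kappa_n\to0=\kappa'$.

Let $I_-$ and $I_+$ be fixed intervals at the two ends of $[-p/c,(1-p)/c]$, at distance greater than $1/B$ from $0$. On $[-p/c,(1-p)/c]$, with $y=x/b$, we define

$$f_{\zeta,t}(x)=c\Big[1+a\big\{\chi(y)\zeta(y+\kappa_nt)+t\varphi(y)+w_-I\{x\in I_-\}+w_+I\{x\in I_+\}\big\}\Big]. \tag{4.14}$$

The numbers $w_\pm$ are chosen so that this is a probability density with $p$th quantile

$$Q=-b\kappa_nt=-s^2at/c.$$

The mass to the left of this point is $p+cQ+a\{ts^2+c|I_-|w_-+O(b)\}$, and the remainder has Lipschitz constant $O(b)$ in $t$. The mass to the right has a similar form. Hence $w_\pm$ and their derivatives in $t$ are $O(b)$. By (4.10), the densities (4.14) belong to $\mathcal F_n$ for large $n$.

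We give $t$ the density $\gamma_\tau$, independently of $\zeta$, and take $\omega=(\zeta,X_1,\dots,X_n)$. Given $\omega$, $Z$ is an affine function of $t$ with slope $s^2c^{-1}(cb)^{-1/2}$. Put

$$e_{n,t}=\psi(\cdot+\kappa_nt)-\varphi-\kappa_n\chi\,\zeta'(\cdot+\kappa_nt),\qquad V_n=V_n(\zeta,t)=(cb)^{-1/2}\int e_{n,t}(x/b)\,d\alpha_n(x),$$

where $\alpha_n$ is centered under $f_{\zeta,t}$. The score $\partial_t\log f_{\zeta,t}(x)$ has mean $0$ and equals

$$a\{\psi(x-Q)-e_{n,t}(x/b)+O(b)\}.$$

So the conditional density of $Z$ has logarithmic derivative

$$\frac c{s^2}\Big\{\alpha_n(Q)-(cb)^{1/2}V_n+(cb)^{1/2}\frac{\gamma_\tau'}{\gamma_\tau}(t)\Big\},$$

up to an error $O(b)$ in $L^2$. With $\sigma_n=\sigma$, (4.6) gives

$$\|\mu+(b/c)^{1/2}V_n\|_2\le(b/c)^{1/2}(\pi/\tau+o(1)). \tag{4.15}$$

We first show that

$$\|V_n-E(V_n\mid\omega)\|_2\to0. \tag{4.16}$$

Take a finite grid in $[-\tau,\tau]$. Let $t^\circ$ and $\hat t^\circ$ be the grid points nearest to $t$ and to $-cQ_n/(s^2a)=t+O_P(b^{1/2})$, respectively. Then $P\{\hat t^\circ\ne t^\circ\}\to0$, and $V_n(\zeta,\cdot)$ has bounded fourth moments at the grid points. Therefore

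$$\limsup_{n\to\infty}\|V_n(\zeta,t)-V_n(\zeta,\hat t^\circ)\|_2^2\le E\|e_t-e_{t^\circ}\|^2+CE(t-t^\circ)^2,$$

where the last term accounts for the change of centering. Translation is continuous in $L^2$, so the right side tends to $0$ with the mesh of the grid. As $V_n(\zeta,\hat t^\circ)$ is a function of $\omega$, (4.16) follows.

Next we show that

$$\limsup_{n\to\infty}\|E(V_n\mid t,X_1,\dots,X_n)\|_2\le\Gamma^{1/2}+\varepsilon_1. \tag{4.17}$$

Fix $t$, and let $\mathcal L_n(\zeta)$ be the likelihood ratio of the sample under $f_{\zeta,t}$ relative to $f_{0,t}$. We have

$$f_{\zeta,t}(x)/f_{0,t}(x)=1+a\{\chi(y)\zeta(y+\kappa_nt)+O(b)\}.$$

Under $f_{0,t}$, each moment of $\mathcal L_n(\zeta)$ and of $V_n(\zeta,t)$ is thus bounded uniformly in $n$ and $\zeta$. By the central limit theorem, the finite-dimensional distributions of this pair, indexed by $\zeta$, converge to those of

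$$\big(\exp\{W(m_t)-\|m_t\|^2/2\},\ \ W(e_t)-\langle e_t,m_t\rangle\big).$$

Let $E_\zeta$ denote integration over $\zeta$. Averages over independent copies of $\zeta$ approximate $E_\zeta\mathcal L_n$ and $E_\zeta V_n\mathcal L_n$ in $L^2$, uniformly in $n$. So these two integrals also converge jointly in distribution. For fixed $t$, the second moment of the conditional expectation in (4.17) is the expectation under $f_{0,t}$ of

$$(E_\zeta V_n\mathcal L_n)^2/E_\zeta\mathcal L_n.$$

This ratio is at most $E_\zeta V_n^2\mathcal L_n$, so it is uniformly integrable. By the Cameron–Martin formula, its expectation converges to the square of the left side of (4.11). Integration over $t$ gives (4.17).

We now apply Lemma 4.1(iii) with

$$\delta=n^{1/2}(T_n-Q_n),\qquad \mathcal A=\sigma(X_1,\dots,X_n),\qquad \mu_1=-(b/c)^{1/2}E(V_n\mid\omega).$$

The infimum of $d_n(T_n,F)$ over $\mathcal F_n$ is at most its average over (4.14), which is $-n\Delta_n/(\lambda\sigma^2)$. By (4.15)–(4.17), the left side of (2.4) is at most

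$$(1+\varepsilon_1)^{2/(2\beta+1)}\Big\{\frac{(\Gamma^{1/2}+\varepsilon_1)^2}{1-\varepsilon}+\frac{C\varepsilon_1^2}\varepsilon\Big\},$$

with $C$ independent of $\varepsilon$ and $\varepsilon_1$. Letting $\varepsilon_1\to0$ and then $\varepsilon\to0$, we get (2.4). Together with (2.6), this also proves (2.7). □

PROOF OF THEOREM 2.3. Define $Y_n$ and $A$ as in the proof of (2.6), with $0$ in place of $Q$. Let $g_n=G(Y_n(k_1),\dots,Y_n(k_m))$ and $T_n=F_n(0)-(ch/n)^{1/2}g_n$. Given the observations that fall in $[-Ah,Ah]$, the number to the left of this interval is binomial. So the conditional mean of $\alpha_n(0)$ is $(ch)^{1/2}V_n$, where

$$V_n=(ch)^{-1/2}\int_{-Ah}^{Ah}\big(I\{x\le0\}-p_n\big)\,d\alpha_n(x),\qquad p_n=\frac{F(-Ah)}{1-F(Ah)+F(-Ah)}\to p.$$

Hence $d_n'(T_n,F)/D_n=E(2g_nV_n-g_n^2)$. As before, every limit point of this sequence is $J(g,\theta)$ for some $\theta\in\Theta$, now with $\kappa=0$.

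For the opposite inequality we use Lemma 4.4 with $\kappa=0$. In (4.14) we replace $\kappa_n$ by $0$ and choose $w_\pm$ so that the total mass is $1$ and $F(0)=p+s^2at$. Again $w_\pm$ and their derivatives are $O(b)$. Given $\omega$, the variable $Z=\alpha_n(0)$ is affine in $t$ with slope $-s^2(cb)^{-1/2}$. With $\sigma_n=s$, the calculation leading to (4.15) gives

$$\|\mu-(cb)^{1/2}V_n\|_2\le(cb)^{1/2}(\pi/\tau+o(1)).$$

The proofs of (4.16) and (4.17) are unchanged, except that $t$ is estimated by $(F_n(0)-p)/(s^2a)$. Lemma 4.1(iii), with quadratic loss and $s$ in place of $\sigma$, completes the proof. □

## 5. Proofs of Theorems 3.1–3.3

For $k\in\mathcal K$ put $\|k\|_*=\sup_{\theta\in\Theta}|\langle k,\theta\rangle|$. Both $\langle k,\theta\rangle$ and $\langle k,\theta'\rangle$ are bounded on $\Theta$. By truncation, the value of (2.3) is therefore unchanged if we admit unbounded $G$ with bounded derivatives.

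PROOF OF THEOREM 3.1. With $\kappa=0$, the best value of $\inf_\theta J$ over linear rules is

$$\Gamma_1=\sup_{0\ne k\in\mathcal K}\frac{\langle k,\psi\rangle^2}{\|k\|^2+\|k\|_*^2}>0. \tag{5.1}$$

Since $|\langle k,\psi\rangle|\le\|k\|\,\|\psi-\varphi\|+\|k\|_*[\varphi]$, we have $\Gamma_1\le\Gamma_{\rm lin}(\beta)<\infty$.

Conversely, consider the functionals $k\mapsto\langle k,e+\varphi\rangle$ on $\mathcal K$ with $\|e\|^2+[\varphi]^2\le\Gamma_1$. They form a convex set, which is compact under pointwise convergence by weak compactness in $L^2$ and the compactness of $\Theta$. Its support function is $\{\Gamma_1(\|k\|^2+\|k\|_*^2)\}^{1/2}$. By (5.1) and the separation theorem, it contains $\langle\cdot,\psi\rangle$. For the corresponding pair, $\psi-e-\varphi$ annihilates $\mathcal K$. It is thus a polynomial of degree at most $\nu$, and can be absorbed in $\varphi$. Hence $\Gamma_1=\Gamma_{\rm lin}(\beta)$.

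Replacing $k$ by $k(\cdot/v)$ multiplies $\langle k,\psi\rangle$ and $\|k\|^2$ by $v$, and $\|k\|_*$ by $v^{\beta+1}$. Optimizing over $v$, we may restrict (5.1) to those $k$ for which

$$\|k\|=1,\qquad \|k\|_*=m_0=(2\beta)^{-1/2}.$$

For such $k$, $Y(k)$ is normal with variance $1$ and mean $m\in[-m_0,m_0]$. We take

$$g=\langle k,\psi\rangle\{Y(k)-m_0\tanh(m_0Y(k))\}.$$

Gaussian integration by parts gives

$$J(g,\theta)=\langle k,\psi\rangle^2\big[1-E\{m_0\tanh(m_0(m+N))-m\}^2\big].$$

Casella and Strawderman (1981) proved that, if $m_0\le1$, the last expectation attains its maximum over $|m|\le m_0$ at $m=\pm m_0$. This maximum $\rho$ is the Bayes risk for the uniform prior on $\{-m_0,m_0\}$. The Bayes rule is unique and nonlinear, so $\rho$ is strictly less than the best linear risk $m_0^2/(1+m_0^2)$. Taking the supremum over $k$, we obtain

$$\Gamma(\beta,0)\ge(1+m_0^2)(1-\rho)\,\Gamma_{\rm lin}(\beta)>\Gamma_{\rm lin}(\beta).$$

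For the upper bound, take any $\varphi$ for which the expression in (3.1) is finite. Necessarily $[\varphi]>0$. Let $u$ have density $\gamma_\tau$ with $\tau=1/[\varphi]$, and let $\theta$ be $u\varphi$ less its Taylor polynomial of degree $\nu$ at $0$. For $g\in\mathcal G$,

$$E\,\partial_\psi g=E\Big[g\Big\{W(\psi-\varphi)-\frac{\gamma_\tau'}{\gamma_\tau}(u)\Big\}\Big]. \tag{5.2}$$

The two terms in braces are independent and centered. Hence

$$\Gamma(\beta,0)\le\|\psi-\varphi\|^2+\pi^2[\varphi]^2.$$

If we replace $\varphi$ by $\varphi(\cdot/v)$ with $v=\pi^{2/(2\beta+1)}$, the right side becomes $v(\|\psi-\varphi\|^2+[\varphi]^2)$. This proves (3.2). □

PROOF OF THEOREM 3.2. We may assume that $\tilde h/h\to v\in[0,\infty]$. Put $b=h$ if $v<\infty$ and $b=\tilde h$ otherwise. Let $\theta$ have compact support and $[\theta]\le1$, with $\theta(0)=0$ if $v=\infty$. We set

$$f(x)=c+Lb^\beta\theta(x/b),\qquad|x|\le1/B.$$

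On each of the two remaining parts of $[-p/c,(1-p)/c]$ we take $f$ constant, so that it is a density with $Q=0$. Then $F\in\mathcal F_n$ for large $n$.

The bias of $\tilde F_n$ is $O(\tilde h)$ everywhere. Since $\int uK(u)\,du=0$, it is $O(b^{\beta+1})$ on $|x|\le1/(2B)$. Thus, outside a negligible event,

$$|\tilde Q_n|\le C(n^{-1/2}\log n+b^{\beta+1})\le b^{7/5},$$

and $\tilde Q_n$ is the first solution of $\tilde F_n(x)=p$ in $[Q_n-b,Q_n+b]$. If $A$ is large, $n^{1/2}(\tilde Q_n-Q_n)$ therefore agrees, outside a negligible event, with a function $\delta$ of the vector (4.7) such that $|\delta|\le n^{1/2}b$. As $\ell\ge0$, the risk of $\tilde Q_n$ is at least $E\ell(Z+\delta)-o(b)$.

Let $k(y)=I\{y\le0\}-\int_y^\infty K(u)\,du$. This function has compact support and integral $0$, and

$$\tilde F_n(0)=F_n(0)-n^{-1}\sum_{i\le n}k(X_i/\tilde h).$$

The increments of $\alpha_n$ over intervals of length at most $b^{7/5}$ are uniformly $O_P((b^{7/5}\log(1/b))^{1/2})=o_P(b^{1/2})$ [cf. Shorack and Wellner (1986), Chapter 14]. Using $\tilde F_n(\tilde Q_n)=p$, (4.6) and $f=c+O(b)$ near $0$, we get

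$$(c/b)^{1/2}\delta=(1+o_P(1))\,(ncb)^{-1/2}\sum_{i\le n}k(X_i/\tilde h)+o_P(1). \tag{5.3}$$

If $v=\infty$, we choose $\theta$ with $\langle k,\theta\rangle\ne0$. The normalized sum in (5.3) has bounded variance and mean $(b/h)^{\beta+1/2}\langle k,\theta\rangle$. By Lemmas 4.1(ii) and 4.2, $d_n(\tilde Q_n,F)<0$ for large $n$.

If $v<\infty$, put $k_v=k(\cdot/v)$, with $k_0=0$. Since $\beta>1$, $f'\to0$ uniformly near $0$. By (4.8), (5.3) and the central limit theorem, Lemma 4.1(i) applies with

$$c^{1/2}\delta_0=\langle k_v,\theta\rangle+W(k_v),\qquad c^{1/2}\mu_0=-W(\psi I_{[-A,A]}).$$

It gives

$$\limsup_{n\to\infty}d_n(\tilde Q_n,F)/D_n\le2\langle k_v,\psi\rangle-\|k_v\|^2-\langle k_v,\theta\rangle^2. \tag{5.4}$$

Take $0<\varepsilon<1$ and any $\varphi$ for which the expression in (3.1) is finite. By Lemma 4.3 we can choose $\theta$ equal to $(1-\varepsilon)\varphi/[\varphi]$ on the support of $k_v$. Writing $\psi=(\psi-\varphi)+\varphi$ and completing two squares, we bound the right side of (5.4) by

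$$\|\psi-\varphi\|^2+(1-\varepsilon)^{-2}[\varphi]^2.$$

Since $\varepsilon$ and $\varphi$ are arbitrary, (3.3) follows. □

PROOF OF THEOREM 3.3. In the argument leading to (5.2), take $\varphi$ smooth and equal to $\psi$ outside a bounded set. The direction $\psi-\kappa\theta'$ adds only the square integrable term $-\kappa uW(\varphi')$ to the braces. Hence $\Gamma(1,\kappa)<\infty$.

Let $\kappa<1/2$, and let $k\in\mathcal K$ be odd, nonzero and nonnegative on $(-\infty,0)$. Since $|\theta'|\le1$, we have $\langle k,\psi-\kappa\theta'\rangle\ge(1/2-\kappa)\int|k|$. Thus

$$J(tY(k),\theta)\ge t(1-2\kappa)\int|k|-t^2(\|k\|^2+\|k\|_*^2),$$

which is positive for small $t>0$.

If $\kappa\ge1/2$, then $\theta(y)=-|y|/(2\kappa)$ belongs to $\Theta$, and $\psi-\kappa\theta'$ is constant almost everywhere. So $J(g,\theta)=-Eg^2\le0$ for every $g$. The rule $g=0$ now shows that $\Gamma(1,\kappa)=0$. □

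## REFERENCES

AZZALINI, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika* **68** 326–328.

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

CASELLA, G. and STRAWDERMAN, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9** 870–878.

CSÖRGŐ, M. and HORVÁTH, L. (1995). On the distance between smoothed empirical and quantile processes. *Ann. Statist.* **23** 113–131.

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and LOW, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* **20** 944–970.

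FALK, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Ann. Statist.* **12** 261–268.

FALK, M. (1985). Asymptotic normality of the kernel quantile estimator. *Ann. Statist.* **13** 428–433.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

FERNANDES, M., GUERRE, E. and HORTA, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39** 338–357.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GOLUBEV, G. K. and LEVIT, B. Y. (1996a). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* **5** 1–31.

GOLUBEV, G. K. and LEVIT, B. Y. (1996b). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

HODGES, J. L. and LEHMANN, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41** 783–801.

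KAPLAN, D. M. and SUN, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* **33** 105–157.

KIEFER, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

LEVIT, B. Y. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25** 552–568.

REISS, R.-D. (1980). Estimation of quantiles in certain nonparametric models. *Ann. Statist.* **8** 87–105.

REISS, R.-D. (1981). Nonparametric estimation of smooth distribution functions. *Scand. J. Statist.* **8** 116–119.

SACKS, J. and STRAWDERMAN, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III* (S. S. Gupta and J. O. Berger, eds.) **2** 287–304. Academic Press, New York.

SHEATHER, S. J. and MARRON, J. S. (1990). Kernel quantile estimators. *J. Amer. Statist. Assoc.* **85** 410–416.

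SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

STEIN, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602. Univ. California Press, Berkeley.
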